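\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,enumitem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\unif}{\mathrm{unif}}
\newcommand{\up}[1]{\lceil #1\rceil_{\Gamma}}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A Polynomial-Time Approximation Scheme for\\ Adaptive Epsilon-Greedy Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform that learns by showing random items must decide, after each batch, how many users to randomize next. The Bayes-optimal decision solves a dynamic program over posterior distributions. Current methods replace this program by a fixed plan that is re-solved as data arrive, which is known as model-predictive control (MPC). We show that the dynamic program itself has a polynomial-time approximation scheme. For $n$ users, our policy has Bayesian regret at most $(1+\alpha)\OPT+\delta$, where $\OPT$ is the regret of the best fully adaptive exploration schedule. At a fixed reward scale it runs in time $n^{O(1/\alpha)}\delta^{-5}$ per item, and the additive term can be removed whenever exploring is worthwhile. The guarantee covers arbitrary priors, reward models and user distributions, any known sequence of batch sizes, and any lower and upper limits on exploration. The model is accessed only through sampled users and posterior predictions. We also show that re-solving has no comparable guarantee: in a linear Gaussian model with two items and two features, MPC has regret at least $n^{1/10}$ while $\OPT=O(\log^{3/2}n)$.
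\end{abstract}

\section{Introduction}

Many recommendation systems learn about new items in a simple way. Some users receive a uniformly random item, a model is trained on their responses, and everyone else receives the model's recommendation. The one decision left open is how much traffic to randomize in each period.

Che, Ceylan, McInerney and Kallus~\cite{che2025} pose this decision as the minimization of Bayesian regret. They emphasize four features of deployed systems: feedback comes in batches, traffic varies over time, the horizon is limited, and a minimum amount of exploration may be required. For a linear Gaussian model they propose two methods.
\begin{itemize}[leftmargin=0.5cm]
\item \textbf{Planner} optimizes a schedule of exploration rates that is fixed in advance.
\item \textbf{Model-predictive control (MPC)} recomputes that schedule after each batch and carries out its first step.
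\end{itemize}
Both methods evaluate a schedule as if it could never be changed. The real target is the best \emph{adaptive} schedule, in which a small experiment can be valuable because it shows whether a large one is needed.

The best adaptive schedule appears hard to compute, for three reasons. The state of its dynamic program is a posterior distribution, so a grid over states is exponentially large in the dimension of the model. Simulating future decisions avoids the grid, but is exponentially costly in the number of periods. Finally, regret can be polylogarithmic while total reward is linear in the number of users, so approximating the optimal reward within one percent says little about regret.

We show that regret can nevertheless be brought within any constant factor $1+\alpha$ of optimal in polynomial time. Our contributions are as follows.
\begin{itemize}[leftmargin=0.5cm]
\item \textbf{Structure.} For every prior and traffic pattern, explore-then-commit is within a factor $1+\alpha$ of optimal once its budget may be revised $O(\alpha^{-1}\log n)$ times (Theorem~\ref{thm:structure}).
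\item \textbf{An approximation scheme.} We compute a near-optimal rule for these revisions with $n^{O(1/\alpha)}$ simulations, however many periods there are and however large the model is (Theorem~\ref{thm:main}). This is our main result. We know of no earlier polynomial-time method that attains even a constant factor for general batch sizes.
\item \textbf{Other ways to explore.} Without batching, the scheme extends to any constant number of exploration designs. This includes the unrestricted Bayesian bandit with a constant number of arms and an arbitrary correlated prior (Theorem~\ref{thm:menu}).
\item \textbf{Limits of re-solving.} Planner and MPC can be polynomially worse than optimal in the model for which they were designed (Theorem~\ref{thm:mpc}). Over general priors, so can MPC that anticipates any fixed number of revisions (Theorem~\ref{thm:stages}).
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setting} defines the problem. Section~\ref{sec:budget} gives the structural result, Section~\ref{sec:plan} the algorithm, and Section~\ref{sec:limits} the lower bounds. Section~\ref{sec:conclusion} concludes. All proofs are in Appendix~\ref{sec:appendix}.

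\section{Related Work}
\label{sec:related}

\paragraph{Tuning the Exploration Rate}
Clifton et al.~\cite{clifton} tune parametric exploration schedules, and Abbasi-Yadkori et al.~\cite{abbasi} use model selection to compete with a grid of schedules. The MPC method of~\cite{che2025} is related to residual horizon optimization~\cite{che2024}, which is guaranteed to do at least as well as static designs. Our benchmark is the optimal adaptive schedule.

\paragraph{Bayesian Sequential Experiments}
Backward induction for deciding when to stop sampling goes back to Arrow, Blackwell and Girshick~\cite{abg}. With two items and no contexts, our problem is close to Anscombe's model of clinical trials~\cite{anscombe,chernoff}. For that model, Begg and Mehta~\cite{begg} proposed comparing stopping with fixed-size continuations, as MPC does.

The closest approximation guarantee is due to Ma and Tzamos~\cite{ma}. They consider buying signals one at a time before a single decision, and obtain ratios $2$ (deterministic) and $e/(e-1)$ (randomized) without a model of future signals. We use such a model to reach $1+\alpha$ and to handle batches and exploration limits. For unrestricted bandits with independent arms, Thompson Sampling is $2$-competitive for the number of suboptimal pulls~\cite{guha,sellke}, which is a different objective from regret. Singhvi et al.~\cite{singhvi} find the asymptotically optimal Bayesian regret of an isotropic Gaussian bandit in high dimension.

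\paragraph{Planning with a Simulator}
Sparse sampling~\cite{kearns} has cost independent of the state space, but the exponent of its dependence on accuracy grows with the horizon. Goldberg and Chen~\cite{goldberg} approximate optimal stopping problems in polynomial time for each fixed additive accuracy relative to the payoff scale. A regret guarantee can require accuracy close to $1/n$ on that scale.

Our estimator is an instance of multilevel Monte Carlo~\cite{giles}, applied recursively as in multilevel Picard iteration~\cite{picard,beck} and in work on repeatedly nested expectations~\cite{syed}. That idea is theirs. We give a short analysis because we need the dependence on depth to be singly exponential. Geometric grids are standard in batched bandits~\cite{perchet}, and reducing an adaptive policy to a few blocks is a known route to approximation schemes~\cite{bhalgat,fu}. The new step here is a reduction that preserves regret under arbitrary batches and limits, and whose decision tree has both logarithmic depth and polynomial size.

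\section{Setting}
\label{sec:setting}

There are $K\ge2$ items and $T$ periods. Period $t$ has a known number $n_t\ge1$ of users, and $n=\sum_t n_t\ge2$. Users $X$ are drawn independently from a distribution $\mu$. An unknown parameter $\theta$ is drawn from a prior, independently of the users. Showing item $a$ to user $x$ gives an independent reward whose law depends on $(\theta,x,a)$ and whose mean is $r_\theta(x,a)$. All spaces are standard Borel, and $\E|r_\theta(X,a)|<\infty$. The \emph{linear Gaussian model} of~\cite{che2025} is the case $r_\theta(x,a)=x^\top\theta_a$ in dimension $d$, with Gaussian noise and independent Gaussian priors on the $\theta_a$.

An assignment rule $\phi$ maps each user to a distribution over items. Its regret per user is
\[
\Reg(\theta,\phi)=\E_{X\sim\mu}\Big[\max_a r_\theta(X,a)-\sum_a\phi(a\mid X)\,r_\theta(X,a)\Big]\ge0 .
\]

In period $t$ the platform chooses an integer $u_t\in[f_t,c_t]$. The floors and caps $0\le f_t\le c_t\le n_t$ are given integers. A set of $u_t$ users, selected without regard to their features, receives uniformly random items. These are the \emph{explore} users, and the exploration rate is $u_t/n_t$. The remaining \emph{exploit} users receive the greedy item. Rewards are observed at the end of the period. We keep the following assumption from~\cite{che2025}.

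\begin{assumption}
\label{ass:explore}
The count $u_t$ and the greedy rule use only the data of earlier explore users. The count may also use independent randomness.
\end{assumption}

Given $\theta$, the records $\omega_i=(X_i,A_i,R_i)$ of successive explore users are i.i.d.\ under every policy. We may therefore draw them in advance and run different policies on the same sequence. Write $H_m=(\omega_1,\dots,\omega_m)$ and $M_t=u_1+\dots+u_t$, with $M_0=0$. For a data set $H$, let $\hat r_H(x,a)$ be the posterior mean of $r_\theta(x,a)$. The greedy rule $\hat\phi_H$ maximizes $\hat r_H(x,\cdot)$. The Bayesian regret of a policy $\pi$ is
\begin{equation}
\label{eq:regret}
\Regret(\pi)=\E\Big[M_T\,\Reg(\theta,\unif)+\sum_{t=1}^T(n_t-u_t)\,\Reg\big(\theta,\hat\phi_{H_{M_{t-1}}}\big)\Big].
\end{equation}
Let $\OPT$ be its minimum over all policies. Since each period offers finitely many choices, backward induction gives a deterministic optimal policy.

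In~\cite{che2025}, each user explores independently with probability $\eps_t$. When $f_t=0$ and $c_t=n_t$, this is the randomized choice $u_t\sim\mathrm{Bin}(n_t,\eps_t)$. Thus $\OPT$ is at most the regret of every adaptive choice of those probabilities.

We need one moment condition and one form of access to the model. Define
\[
\Delta=\max_a r_\theta(X,a)-\frac1K\sum_a r_\theta(X,a),\qquad U=\E\Delta .
\]
The number $U$ is the prior expected regret of one explore user.

\begin{assumption}
\label{ass:moment}
A number $\sigma>0$ with $\E\Delta^2\le\sigma^2$ is known.
\end{assumption}

\begin{assumption}
\label{ass:sim}
A simulator can draw a user from $\mu$. Given $(H,x,a)$, it can also return $\hat r_H(x,a)$ and draw a reward from the posterior predictive distribution.
\end{assumption}

Running time means the number of simulator calls and arithmetic operations. In the linear Gaussian model, each prediction is a ridge regression computation of cost polynomial in $n$, $d$ and $K$.

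\section{Exploration with a Revised Budget}
\label{sec:budget}

We first show that the optimal policy can be imitated with few decisions. The imitator must never have less data than the optimal policy, because any one period may carry most of the traffic. The next lemma shows that it can afford to have slightly more.

\begin{lemma}
\label{lem:compare}
Suppose Assumption~\ref{ass:explore} holds. Let $\pi$ and $\pi^*$ be deterministic policies with cumulative counts $M_t$ and $M_t^*$. Suppose that, on every sequence of records,
\begin{equation}
\label{eq:sandwich}
M_t\ge M_t^*\quad\text{for all }t,\qquad M_T\le(1+\alpha)M_T^* .
\end{equation}
Then $\Regret(\pi)\le(1+\alpha)\Regret(\pi^*)$.
\end{lemma}

For $\alpha>0$, define the grid
\[
\Gamma=\{0,n\}\cup\big\{\lfloor(1+\alpha/2)^j\rfloor:\ j=0,1,\dots,\ (1+\alpha/2)^j\le n\big\}.
\]
For an integer $0\le q\le n$, let $\up q$ be the smallest grid point that is at least $q$. Then
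\begin{equation}
\label{eq:grid}
q\le\up q\le(1+\alpha/2)q,\qquad |\Gamma|\le3+\frac{\log n}{\log(1+\alpha/2)} .
\end{equation}

\begin{definition}
\label{def:budget}
A \emph{budget policy} maintains a budget $B\in\Gamma$, initially $0$. Period $1$ is a \emph{review}. A later period $t$ is a review if, at its start, either
\begin{enumerate}[label=(R\arabic*),leftmargin=1.3cm]
\item the interval $(M_{t-2},M_{t-1}]$ contains a grid point, or
\item $M_{t-1}<B<M_{t-1}+c_t$.
\end{enumerate}
At a review, the policy may use its data to raise $B$ to any larger grid point. In every period it then sets
\begin{equation}
\label{eq:clip}
u_t=\min\big\{c_t,\ \max\{f_t,\ B-M_{t-1}\}\big\}.
\end{equation}
\end{definition}

A budget policy explores as fast as it may until the budget is spent, and at the floor afterwards. It reconsiders the budget just after reaching a grid point, and just before the budget runs out.

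The counts and the review dates are determined by the budgets chosen so far. The possible sequences of choices therefore form a fixed tree $\mathcal T$ that does not depend on the data. Its root is the empty sequence, and its leaves are the sequences after which no review occurs.

\begin{theorem}
\label{thm:structure}
Suppose Assumption~\ref{ass:explore} holds, and let $\alpha>0$. Some budget policy has regret at most $(1+\alpha)\OPT$. The tree $\mathcal T$ has depth at most $2|\Gamma|$ and at most $8^{|\Gamma|}$ nodes.
\end{theorem}

See Appendix~\ref{sec:appendix} for the proof. The imitator replays the optimal policy on its own, larger data set. Its lead thus tells it in advance what the optimal policy will request, which is why it need not decide in every period. The floors require care, since buying samples early does not cancel later floors. The proof keeps the lead small by tracking the samples taken in excess of the floors.

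\section{Exploration via Multilevel Planning}
\label{sec:plan}

For $\alpha\le1$, Theorem~\ref{thm:structure} leaves a tree of depth $O(\alpha^{-1}\log n)$ and size $n^{O(1/\alpha)}$. The right choice at a node still depends on the whole data set. We compute that choice when it is needed, by simulation.

Define the gain of the greedy item over a random one by
\[
g(H,x)=\max_a\hat r_H(x,a)-\frac1K\sum_a\hat r_H(x,a).
\]
Conditioning each term of~\eqref{eq:regret} on the data available in its period gives
\begin{equation}
\label{eq:gain}
\Regret(\pi)=nU-\E\sum_{t=1}^T(n_t-u_t)\,g(H_{M_{t-1}},X'_t),
\end{equation}
where the $X'_t$ are fresh draws from $\mu$. Minimizing regret is thus the same as maximizing a sum that we can simulate.

Consider the following general \emph{tree problem}. The controller starts at the root of a finite tree with no data. At a node $v$ with data $H$, it chooses a child $w$. It then receives a payoff and a new data set, $(Y,H')\sim P_w(\cdot\mid H)$. The optimal values satisfy
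\[
V_v(H)=\max_{w\text{ child of }v}Q_w(H),\qquad Q_w(H)=\E[Y+V_w(H')\mid H],
\]
with $V_v=0$ at leaves. For budget policies, a transition runs the periods from one review up to the next review or the end. Its payoff is the corresponding part of the sum in~\eqref{eq:gain}.

Estimating each nested expectation with polynomially many samples would take time $n^{\Theta(\log n)}$ at this depth. Algorithm~\ref{alg:q} instead writes an accurate estimate as a crude one plus a series of corrections. The more accurate corrections are expensive, but they are small and need few samples.

\begin{algorithm}[t]
\caption{Multilevel estimate $\widehat Q_w^{\,\ell}(H)$}
\label{alg:q}
\begin{algorithmic}
\Require Node $w$, data $H$ at its parent, level $\ell\ge0$.
\State Let $\widehat V_w^{\,j}=0$ if $j=-1$ or $w$ is a leaf. Otherwise let $\widehat V_w^{\,j}=\max_{w'\text{ child of }w}\widehat Q_{w'}^{\,j}$.
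\For{$j=0,\dots,\ell$}
\For{$i=1,\dots,16^{\ell-j}$}
\State Draw $(Y,H')\sim P_w(\cdot\mid H)$.
\State $C_{j,i}\gets\mathbf 1\{j=0\}\,Y+\widehat V_w^{\,j}(H')-\widehat V_w^{\,j-1}(H')$ \Comment{Fresh randomness in each call}
\EndFor
\EndFor
\State \Return $\sum_{j=0}^{\ell}16^{-(\ell-j)}\sum_iC_{j,i}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:tree}
Consider a tree problem with at most $N$ nodes and depth at most $D$. Suppose that, when any fixed path from the root is followed, each payoff satisfies $\E Y^2\le\rho^2$. Let $0<\delta\le\rho$ and
\[
\ell=\big\lceil\log_2(2\rho N^27^D/\delta)\big\rceil .
\]
The controller that always chooses a child maximizing $\widehat Q_w^{\,\ell}(H)$ has expected total payoff within $\delta$ of optimal. It simulates at most $DN4^D(4\rho N^27^D/\delta)^5$ transitions.
\end{lemma}

The exponent of $1/\delta$ does not grow with depth, and each additional level of the tree costs only a constant factor. Logarithmic depth is therefore enough for polynomial time. This gives our main result.

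\begin{algorithm}[t]
\caption{Adaptive exploration by budget planning}
\label{alg:main}
\begin{algorithmic}
\Require Batch sizes $n_t$, limits $f_t,c_t$, scale $\sigma$, accuracies $\alpha,\delta$.
\State Form $\Gamma$. Take $\ell$ from Lemma~\ref{lem:tree} with $N=8^{|\Gamma|}$, $D=2|\Gamma|$ and $\rho=n\sigma$.
\State $v\gets$ root of $\mathcal T$, \quad $B\gets0$, \quad $H\gets\emptyset$.
\For{$t=1,\dots,T$}
\If{$t$ is a review}
\State Replace $v$ by a child $w$ maximizing $\widehat Q_w^{\,\ell}(H)$, and set $B$ to its budget. \Comment{Algorithm~\ref{alg:q}}
\EndIf
\State Randomize $u_t$ users, with $u_t$ given by~\eqref{eq:clip}. Serve the rest with $\hat\phi_H$.
\State Append the new explore records to $H$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
Suppose Assumptions~\ref{ass:explore}--\ref{ass:sim} hold, and let $0<\alpha\le1$ and $0<\delta\le\sigma$. For all batch sizes, floors and caps, Algorithm~\ref{alg:main} satisfies
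\[
\Regret\le(1+\alpha)\OPT+\delta .
\]
Its total running time is $K\,n^{O(1/\alpha)}(\sigma/\delta)^5$, where the implied constant is absolute.

Moreover, $\OPT\ge U$ unless never exploring is feasible and optimal. Outside that case, and provided $U>0$, the choice $\delta=\alpha U$ gives $\Regret\le(1+2\alpha)\OPT$.
\end{theorem}

The theorem holds at every sample size and involves no large-batch approximation. The dimension of the model affects only the cost of a simulator call.

The method can also choose \emph{how} to explore, a direction suggested in~\cite{che2025}. Suppose $n_t=1$ and there are no floors or caps. Fix assignment rules $\phi_1,\dots,\phi_J$. Each user is served either by one of these rules, with the outcome recorded, or by the greedy rule, with the outcome discarded. Let $\OPT_J$ be the least Bayesian regret of an adaptive policy of this kind.

\begin{theorem}
\label{thm:menu}
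Suppose Assumptions~\ref{ass:moment} and~\ref{ass:sim} hold, and let $0<\alpha\le1$ and $0<\delta\le\sigma$. A policy of this kind attains regret at most $(1+\alpha)\OPT_J+\delta$ in time $K^6n^{O(J\log(J+1)/\alpha)}(\sigma/\delta)^5$.
\end{theorem}

If there are no contexts and $\phi_a$ always shows item $a$, this class contains every bandit policy. For constant $K$ we therefore obtain an approximation scheme for the Bayes-optimal regret of the $K$-armed bandit, with correlated priors and nonparametric rewards allowed.

\paragraph{Implementation Details}
\begin{itemize}[leftmargin=0.5cm]
\item \textbf{Reward scale.} With $\delta=\alpha U$, the running time depends on the scale only through $\sigma/U$. In the linear model with a centered isotropic Gaussian prior, $\Delta$ is proportional to $\|X\|(\max_a Z_a-\bar Z)$, where the $Z_a$ are standard normals independent of each other and of $X$, and $\bar Z$ is their average. The second factor has mean at least $1/\sqrt\pi$. It has variance at most $1$ by the Gaussian Poincar\'e inequality. Hence $\E\Delta^2/U^2\le(1+\pi)\,\E\|X\|^2/(\E\|X\|)^2$.
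\item \textbf{Deployment after an experiment.} A large final period with $c_T=0$ represents a rollout. Bayesian group-sequential trials with a finite patient horizon are thus a special case.
\item \textbf{Cost.} The constant in the exponent is large. Theorem~\ref{thm:main} establishes polynomial-time approximability, and we do not claim that the algorithm is practical with these sample sizes.
\end{itemize}

\section{Limits of Re-Solving}
\label{sec:limits}

MPC adapts to data, so one might hope that it is already close to optimal. We show that it is not, even with the correct prior and an exact optimizer.

\paragraph{Bandit Policies}
Planner minimizes Bayesian regret over fixed rates $\eps_1,\dots,\eps_T$. MPC does the same from the current posterior in every period. In~\cite{che2025} both use a differentiable approximation, in which each item's random information matrix $\sum_iX_iX_i^\top$ is replaced by its expectation. We treat both the exact and the approximate objective.

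We also consider deeper lookahead. A policy has \emph{$k$ stages} if it divides the periods into at most $k$ consecutive blocks, and at the start of each block fixes that block's length and counts. The greedy rule is still updated in every period. The policy \emph{$k$-stage MPC} finds the best $k$-stage policy for the remaining periods, carries out one period, and repeats.

\paragraph{Results}
In both results below, $n_t=1$, $f_t=0$ and $c_t=1$.

\begin{theorem}
\label{thm:mpc}
There is a sequence of linear Gaussian instances with $K=d=2$, $\|X\|\le1$, unit noise variance, isotropic prior covariance and $n\to\infty$, on which
\[
\Regret(\mathrm{Planner})=\Regret(\mathrm{MPC})\ge n^{1/10},\qquad\OPT=O(\log^{3/2}n).
\]
This holds for both the exact and the approximate planning objective.
\end{theorem}

In these instances the prior mean favors one item. A cheap experiment almost never changes the greedy choice, and a decisive experiment costs more than it saves on average. Every fixed plan is therefore worse than not exploring. The cheap experiment does, however, identify the rare cases in which the decisive one pays. MPC never starts, so it never receives data that could change its plan. Algorithm~\ref{alg:main} has regret $O(\log^{3/2}n)$ on the same instances.

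\begin{theorem}
\label{thm:stages}
Let $k\ge1$, $n\ge6^{k+1}$ and $\Lambda=n^{1/(k+1)}/6$. There is an instance with two items and no contexts on which the best $k$-stage policy and $k$-stage MPC both have regret $\Lambda$, while $\OPT\le2\sqrt\Lambda+\log n$.
\end{theorem}

For $k>6$, Theorem~\ref{thm:structure} with $1+\alpha/2=n^{2/(k-6)}$ gives a $k$-stage policy within a factor $2n^{2/(k-6)}$ of optimal. The worst-case price of planning with a fixed number $k$ of stages is therefore $n^{\Theta(1/k)}$. A constant factor requires $\Omega(\log n/\log\log n)$ stages, so the depth used by our algorithm is nearly the smallest possible.

\section{Conclusion}
\label{sec:conclusion}

The optimal adaptive exploration schedule can be approximated in regret to any constant accuracy in polynomial time, for any model that supports posterior prediction. It suffices to plan for logarithmically many revisions of an exploration budget. Planning for a constant number can lose a polynomial factor, even when the plan is re-solved in every period.

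Several questions remain. We do not know whether the running time can be made polynomial in $1/\alpha$. Our benchmark trains only on explore data, as in~\cite{che2025}. If exploit data are also used, different policies no longer read the same sequence of records, and Lemma~\ref{lem:compare} does not apply. Uncertain future traffic and misspecified priors are also outside our guarantee.

\appendix
\section{Appendix}
\label{sec:appendix}

A policy's choices depend only on its past records and on independent randomness. Hence the posterior given everything it has used is the ordinary posterior given those records. We use this throughout.

\paragraph{Proof of Lemma~\ref{lem:compare}}
Since $\Reg(\theta,\unif)\ge0$, the first term of~\eqref{eq:regret} for $\pi$ is at most $1+\alpha$ times that for $\pi^*$. We show that the second term for $\pi$ is at most that for $\pi^*$.

Number each policy's exploit users in order of arrival. Let $E_{i,t}$ be the event that $\pi$ has an $i$th exploit user and that this user arrives in period $t$. On this event,
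\[
\sum_{s\le t}n_s-M_t^*\ \ge\ \sum_{s\le t}n_s-M_t\ \ge\ i .
\]
So $\pi^*$ also has an $i$th exploit user, in some period no later than $t$. Let $\phi_i^*$ be the rule it applies to that user.

The data $H_{M_{t-1}}$ determine $E_{i,t}$. They also determine the first $t$ periods of $\pi^*$, because $M_{t-1}^*\le M_{t-1}$. In particular they determine $\phi_i^*$ on $E_{i,t}$. The greedy rule minimizes posterior expected regret among all rules, so
\[
\E\big[\mathbf 1_{E_{i,t}}\Reg(\theta,\hat\phi_{H_{M_{t-1}}})\big]\le\E\big[\mathbf 1_{E_{i,t}}\Reg(\theta,\phi_i^*)\big].
\]
Sum over $i$ and $t$. Each exploit user of $\pi^*$ appears at most once on the right, and those that do not appear have nonnegative regret. \qed

\paragraph{Proof of Theorem~\ref{thm:structure}}
\emph{Size of the tree.} Condition (R1) occurs at most once for each positive grid point. Condition (R2) occurs at most once for each positive value of $B$. Indeed, after it occurs, either $B$ is raised or~\eqref{eq:clip} gives $M_t\ge B$. Including period $1$, there are fewer than $2|\Gamma|$ reviews. Each node is a nondecreasing sequence in $\Gamma$ of length at most $2|\Gamma|$. There are $\binom{3|\Gamma|}{|\Gamma|}\le8^{|\Gamma|}$ such sequences.

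\emph{The imitating policy.} Fix a deterministic optimal policy $\pi^*$ with cumulative counts $M_t^*$. Put
\[
F_t=f_1+\dots+f_t,\qquad S_t=M_t-F_t,\qquad S_t^*=M_t^*-F_t .
\]
The sequences $S_t$ and $S_t^*$ count samples in excess of the floors. Both are nonnegative and nondecreasing. We define the budget policy and prove $M_t\ge M_t^*$ together, by induction on $t$.

At a review in period $t$, let $m=M_{t-1}$ and run $\pi^*$ from the beginning on $H_m$.
\begin{enumerate}[label=(\alph*),leftmargin=0.9cm]
\item If it completes all $T$ periods without requesting more than $m$ records, keep $B$.
\end{enumerate}
Otherwise, let $s$ be the first period with $M_s^*>m$. Both $s$ and $M_s^*$ are determined by $H_m$. The induction hypothesis $M_{t-1}^*\le m$ gives $s\ge t$. Define
\[
e=\up{m+1}-(m+1),\qquad q=S_s^*+F_t .
\]
Since $s\ge t$, we have $M_t^*\le q\le M_s^*\le n$.
\begin{enumerate}[label=(\alph*),leftmargin=0.9cm,start=2]
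\item If $S_{t-1}\ge S_s^*+e$, keep $B$.
\item Otherwise, replace $B$ by $\max\{B,\up{m+1},\up q\}$.
\end{enumerate}

\emph{The policy is not behind after a review.} In case (a), $M_t\ge m\ge M_T^*$. In case (b), $S_t\ge S_{t-1}\ge S_s^*\ge S_t^*$. In case (c), equation~\eqref{eq:clip} gives $M_t\ge\min\{m+c_t,q\}\ge M_t^*$.

\emph{The policy is not behind after any other period.} Let $t$ not be a review, and let $m=M_{t-1}$. Since (R2) fails, either $B\ge m+c_t$ or $B\le m$. In the first case $u_t=c_t$, and $M_t\ge M_t^*$ follows from the induction hypothesis.

Suppose $B\le m$. Let $t_0<t$ be the latest review and $m_0=M_{t_0-1}$. Condition (R1) fails in periods $t_0+1,\dots,t$, so there is no grid point in $(m_0,m]$. Thus
\[
B\le m<\up{m_0+1},
\]
and the review at $t_0$ was not in case (c). If it was in case (a), then $M_t^*\le m_0\le M_t$. If it was in case (b), let $s$ and $e$ be its values. Using $M_s^*\ge m_0+1$,
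\[
m-F_{t-1}=S_{t-1}\ge S_{t_0-1}\ge M_s^*-F_s+e\ge\up{m_0+1}-F_s>m-F_s .
\]
Hence $F_s>F_{t-1}$, which forces $s\ge t$. It follows that $S_t^*\le S_s^*\le S_{t_0-1}\le S_t$. This completes the induction.

\emph{The final excess is small.} If $S_T=0$, then $M_T=F_T\le M_T^*$. Otherwise let $t$ be the last period with $u_t>f_t$, and let $B$ be the budget used in it. By~\eqref{eq:clip}, $0<M_t\le B$. This value of $B$ was first set in case (c) of a review $t_0\le t$. With $m,s,e,q$ denoting the values at that review,
\[
B=\max\{\up{m+1},\up q\}.
\]
Case (b) failed there, and all quantities are integers. So $S_s^*+e\ge m-F_{t_0-1}+1$, and therefore $q+e\ge m+1$. This gives
\[
\up{m+1}=m+1+e\le q+2e .
\]
By~\eqref{eq:grid}, $e\le\frac\alpha2(m+1)\le\frac\alpha2M_T^*$ and $\up q\le q+\frac\alpha2M_T^*$. Hence $B\le q+\alpha M_T^*$, and
\[
S_T=S_t\le B-F_{t_0}\le S_s^*+\alpha M_T^*\le S_T^*+\alpha M_T^* .
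\]
Adding $F_T$ gives $M_T\le(1+\alpha)M_T^*$. Thus~\eqref{eq:sandwich} holds, and Lemma~\ref{lem:compare} finishes the proof. \qed

\paragraph{Proof of Lemma~\ref{lem:tree}}
Let $\lambda_v$ be the law of the data at $v$ when the path to $v$ is followed regardless of the data. All norms are $L^2$ norms over data with the appropriate law $\lambda_v$ and over the simulation randomness. Define $a_v=b_v=0$ at leaves, and otherwise
\[
a_v=\sum_{w\text{ child of }v}(\rho+7a_w),\qquad b_v=\sum_{w\text{ child of }v}(2+4b_w).
\]
Expanding the recursions gives $a_v\le\rho N7^D$ and $b_v\le N4^D$.

\emph{Accuracy.} We prove, from the leaves upward, that
\begin{equation}
\label{eq:error}
\|\widehat V_v^{\,j}-V_v\|\le a_v2^{-j}\qquad\text{for all }j\ge-1 .
\end{equation}
This is trivial at leaves. Assume it for every child $w$ of $v$. The case $j=-1$ says $\|V_w\|\le2a_w$. So $\|V_v\|\le\sum_w(\rho+2a_w)\le2a_v$, which is the case $j=-1$ at $v$.

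Now fix any level $\ell\ge0$. The conditional means in Algorithm~\ref{alg:q} telescope:
\[
\E[\widehat Q_w^{\,\ell}(H)\mid H]=\E[Y+\widehat V_w^{\,\ell}(H')\mid H].
\]
If $H\sim\lambda_v$, then $H'\sim\lambda_w$. By Jensen's inequality, this conditional mean is within $a_w2^{-\ell}$ of $Q_w$ in norm.

By~\eqref{eq:error} at $w$, we have $\|C_{j,i}\|\le\rho\mathbf 1\{j=0\}+3a_w2^{-j}$. Given $H$, the $16^{\ell-j}$ terms of level $j$ are i.i.d. Therefore
\[
\big\|\widehat Q_w^{\,\ell}-\E[\widehat Q_w^{\,\ell}\mid H]\big\|\le\rho4^{-\ell}+\sum_{j=0}^{\ell}4^{-(\ell-j)}\,3a_w2^{-j}\le(\rho+6a_w)2^{-\ell}.
\]
Adding the two bounds and summing over children gives
\begin{equation}
\label{eq:qerror}
\Big\|\max_w|\widehat Q_w^{\,\ell}-Q_w|\Big\|\le\sum_w(\rho+7a_w)2^{-\ell}=a_v2^{-\ell}.
\end{equation}
This implies~\eqref{eq:error} at $v$.

\emph{Cost.} We claim that $\widehat V_v^{\,\ell}$ uses at most $b_v32^\ell$ transitions. If this holds at a child $w$, then $\widehat Q_w^{\,\ell}$ uses at most
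\[
\sum_{j=0}^{\ell}16^{\ell-j}(1+2b_w32^j)\le(2+4b_w)32^\ell .
\]
Summing over children proves the claim. The controller makes at most $D$ decisions, and the chosen level satisfies $2^\ell\le4\rho N^27^D/\delta$. This gives the stated count.

\emph{Payoff.} For every node $v$ and measurable set $A$,
\begin{equation}
\label{eq:dominate}
\Prob(\text{the controller visits }v\text{ with data in }A)\le\lambda_v(A).
\end{equation}
This follows by induction from the root: a given child $w$ is chosen with probability at most one, and the kernel $P_w$ is then applied.

Telescoping the Bellman equation shows that the controller's loss in payoff is the expected sum, over visited internal nodes, of $V_v(H)-Q_{\hat w}(H)$. Here $\hat w$ is the chosen child. Each term is at most $2\max_w|\widehat Q_w^{\,\ell}-Q_w|$. The simulations at each decision use fresh randomness. By~\eqref{eq:qerror} and~\eqref{eq:dominate}, the loss is at most
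\[
2\sum_va_v2^{-\ell}\le2\rho N^27^D2^{-\ell}\le\delta .
\]
This proves the lemma. \qed

\paragraph{Proof of Theorem~\ref{thm:main}}
Budget policies define a tree problem on $\mathcal T$. To simulate a transition, generate the new records one at a time. For each, draw a user, a uniform item, and a reward from the posterior predictive distribution given all earlier records. By the chain rule, this has the same conditional law as the real data. A transition and its payoff take $O(Kn)$ operations.

For any fixed $m$,
\[
0\le g(H_m,X)\le\E[\Delta\mid H_m,X],
\]
so $\|g(H_m,X)\|_{L^2}\le\sigma$. Along a fixed path of $\mathcal T$ the counts are deterministic. Each payoff therefore has $L^2$ norm at most $n\sigma$.

By Lemma~\ref{lem:tree} and~\eqref{eq:gain}, the regret of Algorithm~\ref{alg:main} is within $\delta$ of that of the best budget policy. By Theorem~\ref{thm:structure}, the latter is at most $(1+\alpha)\OPT$. Since $|\Gamma|=O(\alpha^{-1}\log n)$, both $N$ and $2^D$ are $n^{O(1/\alpha)}$. The running time follows.

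For the last claim, take a deterministic optimal policy. It has no data before its first explore user. It therefore either never explores, or has $M_T\ge1$ surely. In the second case~\eqref{eq:regret} gives $\OPT\ge U$. \qed

\paragraph{Proof of Theorem~\ref{thm:menu}}
For each rule $\phi_j$, draw its own sequence of records in advance. Let $\pi^*$ be a deterministic optimal policy, and let $M^*_j$ be the number of records it reads from sequence $j$.

The imitator holds the first $m_j\in\Gamma$ records of sequence $j$, starting from $m_j=0$, and runs $\pi^*$ on them. If $\pi^*$ requests record $m_j+1$, the imitator serves users with $\phi_j$ until it holds $\up{m_j+1}$ records. If $\pi^*$ finishes, the imitator serves all remaining users greedily. It halts as soon as $n$ users have been served.

The imitator uses $\phi_j$ at most $\up{M^*_j}\le(1+\alpha)M^*_j$ times. Suppose it reaches the greedy phase. Then $m_j\ge M^*_j$ for all $j$, so it has no more greedy users than $\pi^*$. Its data also determine every rule that $\pi^*$ used. Given those data, each such rule has posterior regret at least that of the imitator's greedy rule. Since regrets are nonnegative, the imitator has regret at most $(1+\alpha)\OPT_J$.

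Each decision of the imitator selects an index $j$ or stops. These decisions form a fixed tree of depth at most $J|\Gamma|$, with at most $(J+1)^{J|\Gamma|+1}$ nodes. Assign to a user served by a rule $\phi$ the payoff
\[
\sum_a\big(\phi(a\mid X')-1/K\big)\hat r_H(X',a),
\]
where $H$ is the current data and $X'$ is a fresh user. As in~\eqref{eq:gain}, regret equals $nU$ minus the expected total payoff. Every mean reward is within $K\Delta$ of the average over items. Lemma~\ref{lem:tree} therefore applies with $\rho=nK\sigma$, and gives the result. \qed

\paragraph{Proof of Theorem~\ref{thm:mpc}}
Let $z\to\infty$, and put $Z=e^{z^2}$ and $h=Z^{-1/16}$. Users equal $x_A=(1,0)$ or $x_B=(h,h)$, each with probability $1/2$. The priors are
\[
\theta_1\sim N\big((2z,0),I/2\big),\qquad\theta_2\sim N(0,I/2).
\]
Write $\theta_1-\theta_2=(2z+\xi_1,\xi_2)$, with $\xi_1,\xi_2$ independent standard normals. The advantage of item $1$ is $2z+\xi_1$ at $x_A$. At $x_B$ it is $hW$, where $W=2z+\xi_1+\xi_2$.

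Define the increasing function
\[
\Psi(v)=\E\big(\sqrt v\,\xi_1-2z\big)_+\le\sqrt v\,e^{-2z^2/v}.
\]
The greedy rule under the prior always shows item $1$. By standard Gaussian tail estimates, its regret per user is
\[
G=\tfrac12\big(\Psi(1)+h\Psi(2)\big)=Z^{-17/16+o(1)} .
\]
Also $U-G=z(1+h)/2$. Set
\[
n=\lfloor1/(h^2G)\rfloor=Z^{19/16+o(1)} .
\]
Never exploring has regret $nG=(1-o(1))Z^{1/8}$. Since $2/19>1/10$, this is at least $n^{1/10}$ for large $z$.

\emph{Every fixed plan is worse than not exploring.} Both $x_Ax_A^\top$ and $x_Bx_B^\top$ are at most $\mathrm{diag}(2,2h^2)$ in the positive semidefinite order. Suppose each item's information matrix is at most $\kappa\,\mathrm{diag}(2,2h^2)$. Under a fixed plan, and given these matrices, the posterior means of the two items are independent Gaussians. Their covariances are the prior covariance minus the posterior covariance. The posterior mean of $\theta_1-\theta_2$ thus has covariance at most
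\[
\mathrm{diag}\Big(\frac{\kappa}{1+\kappa},\ h^2\kappa\Big).
\]
The improvement of the updated greedy rule over item $1$ is the negative part of the posterior mean advantage. Its expectation per user is therefore at most
\[
\min\{G,\Psi(v)\},\qquad v=\frac{\kappa}{1+\kappa}+h^2\kappa .
\]

We claim that this is at most $3\kappa/n$ for large $z$. If $\kappa>1/(3h^2)$, then $G\le3\kappa h^2G\le3\kappa/n$. Otherwise $v\le\min\{4/3,2\kappa\}$. The function $v^{-1/2}e^{-2z^2/v}$ is increasing on $(0,4/3]$, so
\[
\Psi(v)\le vZ^{-3/2}\le2\kappa Z^{-3/2}\le3\kappa/n .
\]

Consider a plan with $m=\sum_t\eps_t$. For the exact objective, take $\kappa$ to be the number of explore users so far, whose mean is at most $m$. For the approximate objective, take $\kappa=m$. In both cases the total improvement over at most $n$ users is at most $3m$. The explore users add regret $m(U-G)\ge mz/2$. So for large $z$ the unique optimal plan has $m=0$. The posterior then stays unchanged, and the same argument applies to each shorter horizon. Neither Planner nor MPC ever explores.

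\emph{An adaptive policy.} A \emph{test} of size $b$ at $x$ explores until it has $b$ new rewards for each item at user type $x$. The difference of the two sample means estimates the advantage at $x$ with error $N(0,2/b)$. The length of the test is independent of $\theta$ and has mean at most $8b$. Use the following tests, halting if the users run out.
\begin{enumerate}[leftmargin=0.7cm]
\item Estimate $\xi_1$ by a test of size $\lceil32z^2\rceil$ at $x_A$. Stop unless the estimate is below $-z/2-1$.
\item Estimate $W$ by a test of size $\lceil32z^2h^{-2}\rceil$ at $x_B$. Stop unless the estimate is below $1$.
\item Estimate $W$ by a test of size $\lceil32z^2h^{-2}Z^{1/2}\rceil$ at $x_B$, and stop.
\end{enumerate}
Afterwards show item $1$, except at $x_B$ when the third test ran and gave a negative estimate. The greedy rule does at least as well as this rule.

Define all three tests on consecutive segments of an infinite record sequence, whether or not they are run. Let $\mathcal E$ be the event that $|\xi_1|,|\xi_2|\le4z$ and that the three estimation errors are at most $1$, $1$ and $Z^{-1/4}$. Then $\Prob(\mathcal E^c)=O(Z^{-8})$. Every rule has regret at most $2\Reg(\theta,\unif)$, whose $L^2$ norm is $O(z)$. By Cauchy--Schwarz, $\mathcal E^c$ contributes $O(nzZ^{-4})=o(1)$.

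On $\mathcal E$, each explore user costs $O(z)$. The second test runs only if $\xi_1<-z/2$, which has probability at most $Z^{-1/8}$. The third runs only if $W<2$, which has probability $Z^{-1+o(1)}$. The exploration regret is therefore
\[
O(z^3)\big(1+Z^{-1/8}Z^{1/8}+Z^{-1+o(1)}Z^{5/8}\big)=O(z^3).
\]

Exploit users at $x_A$ contribute at most $n\Psi(1)=o(1)$. On $\mathcal E$, a wrong choice at $x_B$ can arise in two ways. The first is $|W|\le Z^{-1/4}$. This costs at most $hZ^{-1/4}$ and has probability at most $Z^{-1+o(1)}$. The second is that $W<0$ and the second test was skipped, so that $\xi_1\ge-z/2-2$. This costs $O(hz)$ and implies
\[
\xi_1+3\xi_2=3(\xi_1+\xi_2)-2\xi_1<-5z+4,
\]
which has probability at most $e^{-(5z-4)^2/20}=Z^{-5/4+o(1)}$. Together they contribute at most $nhZ^{-5/4+o(1)}=o(1)$. Hence $\OPT=O(z^3)=O(\log^{3/2}n)$. \qed

\paragraph{Proof of Theorem~\ref{thm:stages}}
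Put $p=\Lambda/n\le1/6$, and note that $\Lambda\ge1$. Item $1$ pays $-Y/2$ and item $2$ pays $Y/2$, where $Y$ is drawn afresh for each user. With probability $p$ the instance is \emph{safe}, and $Y=1$ always. Otherwise a rate $q$ is drawn uniformly from $(0,1)$. Then $Y=1-2/q$ with probability $q$, which we call a \emph{failure}, and $Y=1$ otherwise.

Item $2$ is better by $1$ in the safe case, and item $1$ is better by $1$ otherwise. Each explore user costs $1/2$ and reveals $Y$. Given that the instance is not safe, the chance of no failure in $m$ records is
\[
\int_0^1(1-q)^m\,dq=\frac1{m+1}.
\]
The posterior therefore strictly favors item $1$ whenever $m+1<(1-p)/p$. Never exploring has regret $np=\Lambda$.

Consider a $k$-stage policy for at most $n$ users. Condition on its internal randomness and on the item labels of the records, which are independent of $\theta$ and the $Y$'s. Suppose the resulting deterministic policy explores. Let $0=m_0\le m_1\le\dots\le m_k$ be its counts at the ends of the stages when it sees no failure.

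If $m_k+1<(1-p)/p$, the posterior always strictly favors item $1$, since any failure rules out the safe case. Exploring then only adds regret.

Otherwise $m_k+1\ge1/(2p)$. Some stage $i$ then satisfies
\[
\frac{m_i+1}{m_{i-1}+1}\ge(2p)^{-1/k}\ge6\Lambda .
\]
This stage starts with no failure seen with probability at least $(1-p)/(m_{i-1}+1)$. In that event the policy commits to $m_i-m_{i-1}$ explore users. Its regret is thus at least $(6\Lambda-1)/4>\Lambda$.

In both cases never exploring is strictly better. This holds for every remaining horizon, so $k$-stage MPC never explores either.

To bound $\OPT$, explore until the first failure or until $m=\lfloor n/\sqrt\Lambda\rfloor$ records have been collected. Then show item $2$ exactly when no failure was seen. The expected number of explore users is at most
\[
pm+\sum_{i=1}^{m}\frac1i\le\sqrt\Lambda+1+\log n .
\]
The exploit regret is at most $n/(m+1)\le\sqrt\Lambda$, and the greedy rule does no worse. Hence $\OPT\le2\sqrt\Lambda+\log n$. \qed

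\end{document}
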